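# On regularity of differential generalized equations in $\mathcal L^\infty$: the exact modulus and pointwise conditions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study metric regularity, with respect to essentially bounded controls and perturbations, of a finite-dimensional differential generalized equation with a fixed initial state and a free terminal state. The single-valued data are continuously differentiable, and the set-valued part is an arbitrary mapping with closed graph. We derive an exact formula for the regularity modulus in terms of integrable multipliers, and a necessary and sufficient condition for regularity stated along the reference solution. For convex constraint sets, Cibulka, Preininger and Roubal asserted that regularity in function spaces is equivalent to uniform pointwise regularity. We give a counterexample and prove correct versions in greater generality. Uniform pointwise regularity is equivalent to boundedness of the function-space moduli over all initial times. The asserted equivalence does hold for smooth equality constraints and for monotone variational inequalities. When the graph is convex, regularity in function spaces is equivalent to uniform pointwise regularity along *some* solution of the linearized problem.

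## 1. Introduction

This paper deals with (metric) regularity of the *differential generalized equation (DGE)*, introduced in [1], which asks for a Lipschitz continuous $x:[0,T]\to\mathbb R^n$ and an essentially bounded measurable $u:[0,T]\to\mathbb R^m$ such that

$$\dot x(t)=g(x(t),u(t)),\quad 0\in f(x(t),u(t))+F(u(t))\quad\text{for a.e. }t\in[0,T],\qquad x(0)=0. \tag{1}$$

Here $g:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ and $f:\mathbb R^n\times\mathbb R^m\to\mathbb R^d$ are continuously differentiable, and $F:\mathbb R^m\rightrightarrows\mathbb R^d$ has a closed graph. We compare three properties of a solution $(\bar x,\bar u)$:

- (R1) the mapping $f(\bar x(t),\cdot)+F$ is regular at $\bar u(t)$ for $0$, uniformly on a set of times of full measure;
- (R2) the whole system (1) is regular with respect to perturbations in $\mathcal L^\infty$;
- (R3) the inclusion in (1) alone is regular with respect to such perturbations, the state being a free Lipschitz function vanishing at $0$.

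Our starting point is a theorem of Cibulka, Preininger and Roubal [2, Theorem 4.3]. It treats twice differentiable $f$ and $g$, and $F\equiv-U_{ad}$ with a closed convex set $U_{ad}$. Seven assertions are stated there to be equivalent: (iv) and (v) express (R1), (i)–(iii) and (vi) express (R2), and (vii) expresses (R3). The extension to mappings $F$ with a closed convex graph is left as an open question.

The implications (R1) $\Rightarrow$ (R2) $\Rightarrow$ (R3) are correct, but neither can be reversed (Example 4.1). So the theorem has to be corrected before it can be extended. We characterize each of the three properties for an arbitrary $F$ with closed graph. This covers differential variational inequalities and complementarity systems, whose graphs are not convex.

In the second section, we compute the regularity modulus in $\mathcal L^\infty$ of the sum of a set-valued superposition mapping and a compact integral operator with a bounded kernel. The exact coderivative formulas known for Asplund spaces [3,4] do not apply to $\mathcal L^\infty$. Nevertheless an exact formula holds, and multipliers from $\mathcal L^1$ suffice. Sufficient conditions of pointwise type were obtained earlier by means of covering mappings, see [5,6].

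In the third section, we prove our main result, Theorem 3.3. It gives the modulus for the DGE and a necessary and sufficient condition for (R2). We use the closure in measure and the phase points of Dubovitskii and Milyutin, which come from the theory of optimality conditions under non-regular mixed constraints, see [7,8]. No qualification of the inclusion with respect to the control, such as the bounded slope condition of [9], is assumed.

In the fourth section, we characterize (R1) and (R3), and describe classes of problems for which all three properties coincide. We then settle the question from [2] on convex graphs: the equivalence becomes true once the reference solution in (R1) is replaced by a suitable solution of the linearized problem.

**Basic notation.** The Euclidean norm and the associated matrix norm are denoted by $|\cdot|$, a closed ball by $\mathbb B_r(x)$, the distance to a set by $d(x,A)$, and the convex hull by $\operatorname{co}A$. The characteristic function and the Lebesgue measure of $E$ are $\chi_E$ and $\operatorname{meas}E$. We write $\mathcal L^p_m:=\mathcal L^p([0,T],\mathbb R^m)$, with the norm $\|\cdot\|_p$. We set $\inf\emptyset=1/0=\infty$ and $1/\infty=0$.

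A vector $\nu$ is a *proximal normal* to a closed subset $\Gamma$ of a Euclidean space at $w\in\Gamma$ if $\langle\nu,w'-w\rangle\le\ell|w'-w|^2$ for some $\ell\ge0$ and all $w'\in\Gamma$. The *limiting normal cone* $N_\Gamma(w)$ consists of the limits of proximal normals at points tending to $w$. The mapping $N_\Gamma$ has a closed graph. The *coderivative* of a mapping $M$ is

$$D^*M(v|y)(\eta):=\{\xi\mid(\xi,-\eta)\in N_{\operatorname{gph}M}(v,y)\}.$$

Adding a continuously differentiable $h$ to $M$ adds $\nabla h(v)^\top\eta$ to the coderivative. We refer to [10] for these facts and for measurable set-valued mappings.

## 2. Regularity modulus in $\mathcal L^\infty$

We begin with the property under study.

**Definition 2.1:** Let $X$ and $Y$ be Banach spaces. A mapping $M:X\rightrightarrows Y$ is *regular at $\bar x$ for $\bar y$* if $\bar y\in M(\bar x)$ and there are positive $a$, $b$, and $\kappa$ such that

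$$d(x,M^{-1}(y))\le\kappa\,d(y,M(x))\quad\text{for each }(x,y)\in\mathbb B_a(\bar x)\times\mathbb B_b(\bar y).$$

The infimum of such $\kappa$ is the *modulus* $\operatorname{reg}(M;\bar x|\bar y)$. A family of mappings is *uniformly* regular if the same $a$, $b$, and $\kappa$ serve for all its members.

We use three classical results on a mapping $M$ with closed graph and a point $(\bar x,\bar y)\in\operatorname{gph}M$.

- *Lyusternik–Graves theorem* [11, Theorem 5E.1]. The modulus does not change if we add to $M$ a function whose value and strict derivative at $\bar x$ are zero.
- *Robinson–Ursescu theorem* [11, Theorem 5B.4]. If $\operatorname{gph}M$ is convex, then regularity at $\bar x$ for $\bar y$ is equivalent to $\bar y\in\operatorname{int}M(X)$, and also to $\bar y\in\operatorname{int}M(\mathbb B_1(\bar x))$.
- *Mordukhovich criterion* [10, Theorem 9.43]. In finite dimensions, $1/\operatorname{reg}(M;\bar x|\bar y)=\inf\{|\xi|\mid\xi\in D^*M(\bar x|\bar y)(\eta),\ |\eta|=1\}$.

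**Assumptions (A).** The mappings $M_t:\mathbb R^m\rightrightarrows\mathbb R^d$, $t\in[0,T]$, have closed graphs $\Gamma(t)\ni(0,0)$ depending measurably on $t$. The operator $K:\mathcal L^\infty_m\to\mathcal L^\infty_d$ is compact and has the form $(Kv)(t)=\int_0^TW(t,s)v(s)\,ds$, where $W$ is measurable and $|W|\le k$ for some $k>0$.

Put $(K^*\eta)(s):=\int_0^TW(t,s)^\top\eta(t)\,dt$. Then

$$\|Kv\|_\infty\le k\|v\|_1\quad\text{and}\quad\|K^*\eta\|_\infty\le k\|\eta\|_1. \tag{2}$$

Let $\Sigma$ be the set of all $(v,y)\in\mathcal L^\infty_m\times\mathcal L^\infty_d$ with $(v(t),y(t))\in\Gamma(t)$ a.e. Define $\mathcal M:\mathcal L^\infty_m\rightrightarrows\mathcal L^\infty_d$ by

$$\mathcal M(v):=\{Kv+y\mid(v,y)\in\Sigma\}.$$

This mapping has a closed graph. For $\varepsilon>0$ let

$$D^*_\varepsilon M_t(\eta):=\bigcup\{D^*M_t(v|y)(\eta)\mid(v,y)\in\Gamma(t),\ |v|\le\varepsilon,\ |y|\le\varepsilon\}.$$

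Denote by $\mathcal N_\varepsilon$ the cone of all $(\xi,\eta)\in\mathcal L^1_m\times\mathcal L^1_d$ with $\xi(t)\in D^*_\varepsilon M_t(\eta(t))$ a.e., and set

$$\sigma_\varepsilon:=\inf\{\|\xi+K^*\eta\|_1\mid(\xi,\eta)\in\mathcal N_\varepsilon,\ \|\eta\|_1=1\}.$$

This quantity is non-increasing in $\varepsilon$. The key step is an approximate covering property.

**Lemma 2.2:** *Under (A), let $\varepsilon>0$ and $0<c<\sigma_\varepsilon$. Then there is $\rho_0>0$ such that*

$$\mathbb B_{c\rho}(Kv_0+y_0)\subset\operatorname{cl}\mathcal M(\mathbb B_\rho(v_0))$$

*for each $\rho\in(0,\rho_0]$ and each $(v_0,y_0)\in\Sigma$ with $\|v_0\|_\infty\le\varepsilon/2$ and $\|y_0\|_\infty\le\varepsilon/2$.*

**Proof:** Let $R:=\varepsilon/2$. Choose $\rho_0>0$ so small that the numbers

$$\omega:=k\big(T\rho_0+\sqrt{2T\rho_0}\big),\qquad\Delta:=\big((\omega+c\rho_0)^2+2R\omega+4R\rho_0\big)^{1/2}$$

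satisfy

$$\Delta+\omega+(1+2c)\rho_0<R. \tag{3}$$

Fix $\rho$ and $(v_0,y_0)$ as in the statement, and $p\in\mathbb B_{c\rho}(Kv_0+y_0)$. Let $\mathcal C$ be the set of measurable selections of

$$\Gamma_R(t):=\Gamma(t)\cap\big(\mathbb B_R(v_0(t))\times\mathbb B_R(y_0(t))\big).$$

It is complete in the $\mathcal L^1$ metric. For $r\ge0$ put $\phi_r(q):=\frac12\max\{|q|-r,0\}^2$. The gradient of $\phi_r$ is Lipschitz with the constant $1$, and $|\nabla\phi_r(q)|=\max\{|q|-r,0\}=-\partial_r\phi_r(q)$. On $\mathcal C\times[0,1]$ define the continuous function

$$J(v,y,\theta):=\int_0^T\big[\phi_{\theta\rho}(v-v_0)+\phi_{(1-\theta)c\rho}(Kv+y-p)\big]\,dt.$$

Note that $J(v_0,y_0,0)=0$. Let $\iota:=\inf_{\mathcal C}J(\cdot,\cdot,1)$.

*Step 1: if $\iota=0$, then $p\in\operatorname{cl}\mathcal M(\mathbb B_\rho(v_0))$.* Take a minimizing sequence $(v_j,y_j)$. Since $K$ is compact, we may assume that $Kv_j\to z$ in $\mathcal L^\infty_d$. We may also assume that $y_j(t)\to p(t)-z(t)$ and $\limsup_j|v_j(t)-v_0(t)|\le\rho$ a.e. Then all cluster points of the bounded sequence $(v_j(t))$ lie in the compact set

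$$V(t):=\{v\in\mathbb B_\rho(v_0(t))\mid(v,p(t)-z(t))\in\Gamma(t)\}.$$

Let $\tilde v_j(t)$ be a measurably chosen nearest point to $v_j(t)$ in $V(t)$. By dominated convergence $\|\tilde v_j-v_j\|_1\to0$, so $K\tilde v_j\to z$ in $\mathcal L^\infty_d$ by (2). Hence the points $K\tilde v_j+p-z\in\mathcal M(\tilde v_j)$ converge to $p$.

It remains to show that $\iota>0$ leads to a contradiction.

*Step 2: variation of $\theta$.* Pick $0<\beta<\min\{\iota,\rho_0\}$ and then $\lambda\in(0,\beta/2]$ with

$$\lambda T(1+c+kT)<\beta/(2\rho). \tag{4}$$

Ekeland's principle, started at $(v_0,y_0,0)$, yields $(v,y,\theta)$ which satisfies $J(v,y,\theta)-\beta\theta\le0$ and minimizes

$$(v',y',\theta')\mapsto J(v',y',\theta')-\beta\theta'+\lambda\big(\|v'-v\|_1+\|y'-y\|_1+|\theta'-\theta|\big) \tag{5}$$

over $\mathcal C\times[0,1]$. As $J(v,y,\theta)\le\beta<\iota$, we have $\theta<1$. Put

$$\alpha:=\nabla\phi_{\theta\rho}(v-v_0),\qquad\eta:=\nabla\phi_{(1-\theta)c\rho}(Kv+y-p).$$

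The right derivative of (5) with respect to $\theta'$ is non-negative at the minimizer. This means that $-\rho\|\alpha\|_1+c\rho\|\eta\|_1-\beta+\lambda\ge0$, whence

$$c\|\eta\|_1-\|\alpha\|_1\ge\beta/(2\rho). \tag{6}$$

Moreover, $\|\alpha\|_2^2+\|\eta\|_2^2=2J(v,y,\theta)\le2\rho_0$ and $|v-v_0|\le\rho+|\alpha|$. By (2),

$$\|K(v-v_0)\|_\infty\le\omega\quad\text{and}\quad\|K^*\eta\|_\infty\le\omega. \tag{7}$$

*Step 3: needle variations.* We claim that, for a.e. $t$, the point $(v(t),y(t))$ minimizes over $\Gamma_R(t)$ the function

$$\begin{aligned}h_t(v',y'):={}&\phi_{\theta\rho}(v'-v_0(t))+\phi_{(1-\theta)c\rho}\big((Kv)(t)+y'-p(t)\big)\\&+\langle(K^*\eta)(t),v'\rangle+\lambda\big(|v'-v(t)|+|y'-y(t)|\big).\end{aligned}$$

If not, there are $(v',y')\in\mathcal C$, $\delta>0$, and a set of positive measure on which $h_t(v'(t),y'(t))\le h_t(v(t),y(t))-\delta$. Take a subset $E$ of it with a small measure $\tau>0$. Let $(v_E,y_E)$ equal $(v',y')$ on $E$ and $(v,y)$ elsewhere.

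By (2), $\|K(v_E-v)\|_\infty\le2Rk\tau$. The function $\nabla\phi_{(1-\theta)c\rho}(Kv+y_E-p)$ equals $\eta$ outside $E$ and differs from it by at most $2R$ on $E$. Taylor's formula therefore gives

$$\int_0^T\phi_{(1-\theta)c\rho}(Kv_E+y_E-p)\,dt=\int_0^T\big[\phi_{(1-\theta)c\rho}(Kv+y_E-p)+\langle K^*\eta,v_E-v\rangle\big]\,dt+O(\tau^2).$$

So passing to $(v_E,y_E,\theta)$ changes the value of (5) by

$$\int_E\big[h_t(v'(t),y'(t))-h_t(v(t),y(t))\big]\,dt+O(\tau^2)\le-\delta\tau+O(\tau^2).$$

This is negative for small $\tau$, which proves the claim.

*Step 4: the bounds defining $\Gamma_R$ are inactive.* The inequality $h_t(v(t),y(t))\le h_t(v_0(t),y_0(t))$ and (7) yield

$$\tfrac12|\alpha(t)|^2+\tfrac12|\eta(t)|^2\le\tfrac12(\omega+c\rho)^2+R\omega+2R\lambda\le\tfrac12\Delta^2.$$

Using (3), we obtain almost everywhere that $|v-v_0|\le\rho+\Delta<R$ and

$$|y-y_0|\le|Kv+y-p|+|p-Kv_0-y_0|+|K(v-v_0)|\le\Delta+2c\rho+\omega<R.$$

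Thus $(v(t),y(t))$ is a local minimizer of $h_t$ on $\Gamma(t)$, and both its components have norm at most $\varepsilon$.

*Step 5: the contradiction.* Apply Fermat's rule for a locally Lipschitz function on a closed set, and use the measurability of normal cones [10, Theorems 8.15 and 14.26]. We get measurable $\xi'$ and $\eta'$ such that, almost everywhere,

$$(\xi'(t),-\eta'(t))\in N_{\Gamma(t)}(v(t),y(t)),\qquad|\xi'+\alpha+K^*\eta|\le\lambda,\qquad|\eta'-\eta|\le\lambda.$$

Then $(\xi',\eta')\in\mathcal N_\varepsilon$. By (2), (4), and (6),

$$c\|\eta'\|_1-\|\xi'+K^*\eta'\|_1\ge c\|\eta\|_1-\|\alpha\|_1-\lambda T(c+1+kT)>0.$$

Hence $\eta'\ne0$, and dividing by $\|\eta'\|_1$ gives $\sigma_\varepsilon<c$, a contradiction. ∎

**Theorem 2.3:** *Under (A), we have*

$$\frac1{\operatorname{reg}(\mathcal M;0|0)}=\lim_{\varepsilon\downarrow0}\sigma_\varepsilon.$$

**Proof:** First, let $0<c<\sigma_\varepsilon$ for some $\varepsilon>0$, and let $q\in(0,1)$. Take a small $\delta>0$, a pair $(v_0,p_0)\in\operatorname{gph}\mathcal M$, and $p\in\mathcal L^\infty_d$, with $v_0$, $p_0$, and $p$ of norm at most $\delta$. Repeated use of Lemma 2.2 gives $(v_j,p_j)\in\operatorname{gph}\mathcal M$ such that

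$$\|v_{j+1}-v_j\|_\infty\le\|p-p_j\|_\infty/c\quad\text{and}\quad\|p-p_{j+1}\|_\infty\le q\|p-p_j\|_\infty.$$

If $\delta$ is small enough, the lemma applies at each step, because $\|p-p_j\|_\infty\le2\delta$ and $\|v_j\|_\infty\le\delta+2\delta/(c(1-q))$. The sequence $(v_j)$ converges to a point of $\mathcal M^{-1}(p)$, so

$$d(v_0,\mathcal M^{-1}(p))\le\frac{\|p-p_0\|_\infty}{c(1-q)}.$$

Such an estimate implies regularity with the same constant on smaller neighbourhoods [11, Proposition 5H.1]. Letting $q\downarrow0$, we get $1/\operatorname{reg}(\mathcal M;0|0)\ge c$.

Conversely, let $\kappa>\operatorname{reg}(\mathcal M;0|0)$. Then $\mathcal M$ is regular with a constant smaller than $\kappa$ and some radii $a$ and $b$. Let $0<2\varepsilon(1+kT)<\min\{a,b\}$. Fix $(\xi,\eta)\in\mathcal N_\varepsilon$ and $\delta>0$. There are measurable functions $v,y,\xi',\eta'$, and $\ell\ge0$ such that, almost everywhere,

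$$(v(t),y(t))\in\Gamma(t),\qquad|v|\le2\varepsilon,\qquad|y|\le2\varepsilon,\qquad|\xi'-\xi|+|\eta'-\eta|\le\delta,$$

and, for all $(v',y')\in\Gamma(t)$,

$$\langle\xi'(t),v'-v(t)\rangle-\langle\eta'(t),y'-y(t)\rangle\le\ell(t)\big(|v'-v(t)|^2+|y'-y(t)|^2\big). \tag{8}$$

Indeed, such values exist for a.e. $t$ by the definition of limiting normals. Since (8) can be tested on a countable family of measurable selections of $\Gamma$ which is pointwise dense, Aumann's selection theorem applies.

Let $e:=\eta'/|\eta'|$, with $e:=0$ where $\eta'=0$. For small $\tau>0$, regularity gives $(v_\tau,y_\tau)\in\Sigma$ with

$$Kv_\tau+y_\tau=Kv+y-\tau e\quad\text{and}\quad\|v_\tau-v\|_\infty\le\kappa\tau.$$

Then $\|y_\tau-y\|_\infty\le(1+\kappa kT)\tau$, and

$$\frac1\tau\int_0^T\big[\langle\xi',v_\tau-v\rangle-\langle\eta',y_\tau-y\rangle\big]\,dt\ge\|\eta'\|_1-\kappa\|\xi'+K^*\eta'\|_1.$$

By (8), the integrand divided by $\tau$ is at most a constant multiple of $\min\{\tau\ell,|\xi'|+|\eta'|\}$. The integral of this bound tends to $0$ as $\tau\downarrow0$. Hence $\|\eta'\|_1\le\kappa\|\xi'+K^*\eta'\|_1$. Letting $\delta\downarrow0$, we obtain $\sigma_\varepsilon\ge1/\kappa$. ∎

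**Corollary 2.4:** *In addition to (A), suppose that $W(t,s)=0$ for $s>t$, and that $M_t$ is regular at $0$ for $0$ with a constant $\kappa$, uniformly on a set of full measure. Then $\operatorname{reg}(\mathcal M;0|0)\le\kappa e^{\kappa kT}$.*

**Proof:** Let $\varepsilon$ be smaller than the common radii, and let $(\xi,\eta)\in\mathcal N_\varepsilon$. By the Mordukhovich criterion, for a.e. $t$,

$$|\eta(t)|\le\kappa|\xi(t)|\le\kappa|(\xi+K^*\eta)(t)|+\kappa k\int_t^T|\eta(s)|\,ds.$$

The Grönwall lemma gives $\|\eta\|_1\le\kappa e^{\kappa kT}\|\xi+K^*\eta\|_1$. Apply Theorem 2.3. ∎

**Remark 2.5:** The iteration in the proof of Theorem 2.3 is the standard density argument, see [4]. Replacing functionals on $\mathcal L^\infty$ by approximate multipliers from $\mathcal L^1$ is an idea of Dubovitskii and Milyutin. Their approximate separation theorem [7, Section 3] is a qualitative statement about convex cones. In Lemma 2.2 the variation of the radii through $\theta$ takes the place of separation. It produces the $\mathcal L^1$ norms in (6), and hence the sharp constant, without convexity.

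## 3. Regularity of differential generalized equations

For the rest of the paper we impose the following.

**Standing assumptions (SA).** The functions $f$ and $g$ are continuously differentiable, $F$ has a closed graph, and $(\bar x,\bar u)\in\mathcal X\times\mathcal L^\infty_m$ solves (1). Here $\mathcal X$ is the space of Lipschitz functions $x:[0,T]\to\mathbb R^n$ with $x(0)=0$, normed by $\|\dot x\|_\infty$.

Let $\Omega$ be the *closure in measure* of $\bar u$, that is, the support of the image of the Lebesgue measure under $t\mapsto(t,\bar u(t))$. It is compact, projects onto $[0,T]$, and contains $(t,\bar u(t))$ for a.e. $t$. Changing $\bar u$ on a null set, we assume that the last property holds for every $t$.

**Notation (N).** Let $A(t)$, $B(t)$, $C(t)$, $D(t)$, and $\bar f(t)$ be the values of $\nabla_xg$, $\nabla_ug$, $\nabla_xf$, $\nabla_uf$, and $f$ at $(\bar x(t),\bar u(t))$. Let $\Phi(t,s)$ be the fundamental matrix of $\dot z=A(t)z$, with $\Phi(s,s)=I$, and put

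$$z_v(t):=\int_0^t\Phi(t,s)B(s)v(s)\,ds,\qquad\psi_\eta(t):=\int_t^T\Phi(s,t)^\top C(s)^\top\eta(s)\,ds.$$

The pointwise mappings are

$$G_t(u):=f(\bar x(t),u)+F(u),\qquad M_t(v):=\bar f(t)+D(t)v+F(\bar u(t)+v).$$

For $u\in\mathcal L^\infty_m$, let $F(u)$ be the set of essentially bounded measurable selections of $F(u(\cdot))$. Define $H,\mathcal H:\mathcal X\times\mathcal L^\infty_m\rightrightarrows\mathcal L^\infty_n\times\mathcal L^\infty_d$ and $\mathcal K:\mathcal L^\infty_m\rightrightarrows\mathcal L^\infty_d$ by

$$\begin{aligned}H(x,u)&:=\big(\dot x-g(x,u),\ f(x,u)+F(u)\big),\\\mathcal H(z,v)&:=\big(\dot z-Az-Bv,\ \bar f+Cz+Dv+F(\bar u+v)\big),\\\mathcal K(v)&:=\bar f+Cz_v+Dv+F(\bar u+v).\end{aligned}$$

Thus $\mathcal K$ is the mapping $\mathcal M$ of Section 2 for $Kv:=Cz_v$. This operator is compact by the Arzelà–Ascoli theorem, and $K^*\eta=B^\top\psi_\eta$. The cones $\mathcal N_\varepsilon$ now refer to the above $M_t$.

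Since $\operatorname{gph}F$ is closed, $0\in G_t(u)$ for each $(t,u)\in\Omega$. Define the *phase sets*

$$\Theta(t):=\{\nabla_xf(\bar x(t),u)^\top\eta\mid(t,u)\in\Omega,\ |\eta|=1,\ 0\in D^*G_t(u|0)(\eta)\},$$

and let $\Xi:=\operatorname{gph}\Theta$. For one smooth inequality, $\operatorname{co}\Theta(t)$ is the set of jump directions in [7, Section 4].

**Lemma 3.1:** *Under (SA), the set $\Xi$ is compact (possibly empty), and the following statements hold.*

(i) *For each open set $O\supset\Xi$ there is $\delta>0$ such that $(t,C(t)^\top\eta)\in O$ whenever $|\eta|=1$, $\xi\in D^*_\delta M_t(\eta)$, and $|\xi|\le\delta$.*

(ii) *For each $(t_0,\gamma)\in\Xi$ and $\delta>0$ there are a unit vector $\eta$, a set $E\subset[0,T]\cap\mathbb B_\delta(t_0)$ of positive measure, and a measurable function $\xi$ such that*

$$\xi(t)\in D^*_\delta M_t(\eta),\quad|\xi(t)|\le\delta,\quad|C(t)^\top\eta-\gamma|\le\delta\quad\text{for each }t\in E.$$

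**Proof:** We have

$$\begin{aligned}D^*G_t(u|0)(\eta)&=\nabla_uf(\bar x(t),u)^\top\eta+D^*F\big(u\,|-f(\bar x(t),u)\big)(\eta),\\D^*M_t(v|y)(\eta)&=D(t)^\top\eta+D^*F\big(\bar u(t)+v\,|\,y-\bar f(t)-D(t)v\big)(\eta).\end{aligned} \tag{9}$$

As $\Omega$ is compact and $N_{\operatorname{gph}F}$ has a closed graph, $\Xi$ is compact.

If (i) fails, there are $t_j$, unit vectors $\eta_j$, and $\xi_j\in D^*_{1/j}M_{t_j}(\eta_j)$ with $\xi_j\to0$ and $(t_j,C(t_j)^\top\eta_j)\notin O$. Along a subsequence, $(t_j,\bar u(t_j))\to(t,u)\in\Omega$ and $\eta_j\to\eta$. By (9), $0\in D^*G_t(u|0)(\eta)$. So $(t_j,C(t_j)^\top\eta_j)$ tends to a point of $\Xi$, a contradiction.

For (ii), take $u$ and $\eta$ generating $\gamma\in\Theta(t_0)$. Let $E$ consist of those $t$ for which $(t,\bar u(t))$ lies in a small neighbourhood of $(t_0,u)$. It has positive measure by the definition of $\Omega$. Put

$$v(t):=u-\bar u(t),\quad y(t):=\bar f(t)+D(t)v(t)-f(\bar x(t_0),u),\quad\xi(t):=\big(D(t)-\nabla_uf(\bar x(t_0),u)\big)^\top\eta.$$

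By (9), $\xi(t)\in D^*M_t(v(t)|y(t))(\eta)$. The required bounds follow from the continuity of $f$ and $\nabla f$. ∎

For a finite non-negative Borel measure $\mu$ with compact support in $[0,T]\times\mathbb R^n$, put

$$\Psi_\mu(t):=\int_{\{s\ge t\}}\Phi(s,t)^\top\gamma\,d\mu(s,\gamma).$$

If $\mu_j\to\mu$ weakly$^*$ on a fixed compact set, then

$$\Psi_{\mu_j}\to\Psi_\mu\quad\text{in }\mathcal L^1_n. \tag{10}$$

Indeed, these functions are uniformly bounded, and they converge at each $t$ with $\mu(\{t\}\times\mathbb R^n)=0$.

**Definition 3.2:** A *multiplier* is a triple consisting of $\psi\in\mathcal L^\infty_n$, $\zeta\in\mathcal L^1_n$, and a finite non-negative Borel measure $\mu$ on $\Xi$, such that for a.e. $t$

$$\psi(t)=\int_t^T\Phi(s,t)^\top\zeta(s)\,ds+\Psi_\mu(t), \tag{11}$$

$$\zeta(t)\in C(t)^\top\operatorname{co}Z(t),\quad\text{where }Z(t):=\{\eta\mid-B(t)^\top\psi(t)\in D^*G_t(\bar u(t)|0)(\eta)\}. \tag{12}$$

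It is *trivial* if $\psi=0$ a.e. and $\mu=0$.

We can now state the main result.

**Theorem 3.3:** *Under (SA) and with the notation (N),*

$$\frac1{\operatorname{reg}(\mathcal K;0|0)}=\lim_{\varepsilon\downarrow0}\ \inf\big\{\|\xi+B^\top\psi_\eta\|_1\ \big|\ (\xi,\eta)\in\mathcal N_\varepsilon,\ \|\eta\|_1=1\big\}. \tag{13}$$

*Moreover, the following assertions are equivalent:*

(i) *$H$ is regular at $(\bar x,\bar u)$ for $0$;*

(ii) *$\mathcal H$ is regular at $(0,0)$ for $0$;*

(iii) *$\mathcal K$ is regular at $0$ for $0$;*

(iv) *there are positive $\varepsilon$ and $\kappa$ such that $\|\eta\|_1\le\kappa\|\xi+B^\top\psi_\eta\|_1$ for each $(\xi,\eta)\in\mathcal N_\varepsilon$;*

(v) *every multiplier is trivial.*

**Proof:** Formula (13) and (iii) $\Leftrightarrow$ (iv) follow from Theorem 2.3.

The equivalence of (i)–(iii) is obtained as in [2]. The superposition operators generated by $f$ and $g$ are strictly differentiable in $\mathcal L^\infty$, so the Lyusternik–Graves theorem gives (i) $\Leftrightarrow$ (ii). Let $(Qr)(t):=\int_0^t\Phi(t,s)r(s)\,ds$. The linear isomorphisms $(z,v)\mapsto(\dot z-Az-Bv,v)$ of the domain and $(r,p)\mapsto(r,p-CQr)$ of the range transform $\mathcal H$ into $(r,v)\mapsto\{r\}\times\mathcal K(v)$. Hence (ii) $\Leftrightarrow$ (iii).

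*Suppose that (iv) fails.* We construct a non-trivial multiplier. Take $(\xi_j,\eta_j)\in\mathcal N_{1/j}$ with $\|\eta_j\|_1=1$ and $\|\xi_j+B^\top\psi_{\eta_j}\|_1\to0$. We pass to subsequences without relabelling.

By the biting lemma (see [7, Lemma 2]), there are sets $E_j$ with $\sum_j\operatorname{meas}E_j<\infty$ such that the functions $\eta_j':=(1-\chi_{E_j})\eta_j$ are uniformly integrable. They generate a Young measure [12]. That is, for a.e. $t$ there is a probability measure $\nu_t$, carried by the set of cluster points of $(\eta_j'(t))$, such that

$$\eta_j'\to\int\eta\,d\nu_{(\cdot)}(\eta)\ \text{ weakly in }\mathcal L^1_d,\qquad\|\eta'_j\|_1\to\int_0^T\!\!\int|\eta|\,d\nu_t(\eta)\,dt.$$

Let $\mu_j$ be the image of the measure $|\eta_j|\chi_{E_j}\,dt$ under

$$t\mapsto\big(t,\ C(t)^\top\eta_j(t)/|\eta_j(t)|\big). \tag{14}$$

We may assume that $\mu_j\to\mu$ weakly$^*$. Put $\zeta(t):=C(t)^\top\int\eta\,d\nu_t(\eta)$ and define $\psi$ by (11). Since $\psi_{\eta_j}=\psi_{\eta_j'}+\Psi_{\mu_j}$, (10) shows that $\psi_{\eta_j}\to\psi$ in $\mathcal L^1_n$. Consequently $\xi_j\to-B^\top\psi$ in $\mathcal L^1_m$, and we may assume convergence a.e.

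For a.e. $t$ we have $\eta_j'(t)=\eta_j(t)$ for large $j$. Since $N_{\operatorname{gph}M_t}$ has a closed graph and $D^*M_t(0|0)=D^*G_t(\bar u(t)|0)$, all cluster points of this sequence lie in $Z(t)$. In finite dimensions, the mean of a probability measure belongs to the convex hull of any closed set carrying it. This proves (12).

Next, take an open $O\supset\Xi$, with $\delta$ from Lemma 3.1(i). Let $j>1/\delta$. If the point (14) is outside $O$, then $|\xi_j(t)|>\delta|\eta_j(t)|$. So the $\mu_j$-measure of the complement of $O$ is at most $\delta^{-1}\int_{E_j}|\xi_j|\,dt$, which tends to $0$. As $O$ was arbitrary, $\mu$ is carried by $\Xi$. Thus $(\psi,\zeta,\mu)$ is a multiplier, and

$$\mu(\Xi)+\int_0^T\!\!\int|\eta|\,d\nu_t(\eta)\,dt=1.$$

If this multiplier is trivial, then $\zeta=0$ a.e. by (11). Choose $t$ such that $\psi(t)=\zeta(t)=0$, the measure $\nu_t$ is carried by $Z(t)$, and $0<\int|\eta|\,d\nu_t<\infty$. Let $\mu'$ be the image of $|\eta|\,d\nu_t(\eta)$ under $\eta\mapsto(t,C(t)^\top\eta/|\eta|)$. It is a non-zero measure on $\{t\}\times\Theta(t)$ with $\int\gamma\,d\mu'=\zeta(t)=0$. Hence $(0,0,\mu')$ is a non-trivial multiplier. In either case (v) fails.

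*Suppose that there is a non-trivial multiplier $(\psi,\zeta,\mu)$.* We show that (iv) fails. By Carathéodory's theorem and measurable selection,

$$\zeta=\sum_{i=0}^n\lambda_iC^\top\eta^i,$$

with measurable weights $\lambda_i\ge0$ summing to one and measurable $\eta^i(t)\in Z(t)$. Let $I_j:=\{t\mid\max_i|\eta^i(t)|\le j\}$. By Lyapunov's convexity theorem, $\chi_{I_j}\sum_i\lambda_i\eta^i$ is the weak$^*$ limit of a sequence of functions which vanish outside $I_j$ and take one of the values $\eta^i(t)$ at a.e. $t\in I_j$. Also $\chi_{I_j}\zeta\to\zeta$ in $\mathcal L^1_n$. So for each $j$ we can select one such function $\eta_j'$ in such a way that

$$\psi_{\eta'_j}\to\psi-\Psi_\mu\quad\text{in }\mathcal L^1_n.$$

With $\xi_j':=-\chi_{I_j}B^\top\psi$ we have $(\xi'_j,\eta'_j)\in\mathcal N_{1/j}$.

Take finitely supported measures $\sum_im_{ij}\delta_{(t_{ij},\gamma_{ij})}$ on $\Xi$, of total mass $\mu(\Xi)$, converging weakly$^*$ to $\mu$. Apply Lemma 3.1(ii) to each atom with $\delta:=1/j$, obtaining $\eta_{ij}$, $E_{ij}$, and $\xi_{ij}$. For fixed $j$, shrink the sets $E_{ij}$, keeping their measures positive, so that they are pairwise disjoint and their union $E_j$ satisfies $\int_{E_j}(1+|\eta_j'|)\,dt\le1/j$. Define

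$$(\xi_j,\eta_j):=\frac{m_{ij}}{\operatorname{meas}E_{ij}}(\xi_{ij},\eta_{ij})\ \text{ on }E_{ij},\qquad(\xi_j,\eta_j):=(\xi_j',\eta_j')\ \text{ outside }E_j.$$

Then $(\xi_j,\eta_j)\in\mathcal N_{1/j}$. The images of $|\eta_j|\chi_{E_j}\,dt$ under (14) arise from the atomic measures by moving mass by at most $2/j$, so they converge weakly$^*$ to $\mu$. By (10), $\psi_{\eta_j}\to\psi$ in $\mathcal L^1_n$. Since $\int_{E_j}|\xi_j|\,dt\le\mu(\Xi)/j$, we also have $\xi_j\to-B^\top\psi$ in $\mathcal L^1_m$. Therefore

$$\|\xi_j+B^\top\psi_{\eta_j}\|_1\to0.$$

If (iv) held, then $\|\eta_j\|_1\to0$. This would give $\psi=0$, and also $\mu=0$ because $\|\eta_j\|_1\ge\mu(\Xi)$. So (iv) fails. ∎

**Remark 3.4:** Theorem 2.3 also applies directly to $\mathcal H$, written in the variables $(\dot z,v)$. It then gives the modulus of $H$ itself for the norms $\|(\dot x,u)\|_\infty$ and $\|(r,p)\|_\infty$.

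The measure term in (11), and the use of the biting lemma to obtain it, are modelled on the local minimum principle in [7], which is a necessary optimality condition for a smooth inequality constraint. The partial convexification in (12) is that of the Euler–Lagrange inclusion in non-smooth control, see [13].

## 4. Pointwise conditions and regularity in function spaces

Property (R2) is assertion (i) of Theorem 3.3. Property (R3) is regularity at $(\bar x,\bar u)$ for $0$ of the mapping

$$H_c:\mathcal X\times\mathcal L^\infty_m\rightrightarrows\mathcal L^\infty_d,\qquad H_c(x,u):=f(x,u)+F(u).$$

First we show that the three properties differ even in the setting of [2].

**Example 4.1:** Let $n=m=d=1$, $f(x,u):=x$, and $F\equiv-U_{ad}$ with $U_{ad}:=(-\infty,1]$.

(a) Take $T:=2$, $g(x,u):=u$, $\bar u:=\chi_{[0,1]}$, and $\bar x(t)=\min\{t,1\}$. The graph of $H$ is closed and convex, and $(r,p)\in H(0,-r)$ whenever $\|p\|_\infty\le1$. By the Robinson–Ursescu theorem, (R2) holds. However, for each $t\in[1,2]$ the mapping $G_t\equiv[0,\infty)$ is not regular at any point for $0$. So (R1) fails.

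(b) Take $T:=1$, $g\equiv1$, $\bar u\equiv0$, and $\bar x(t)=t$. The graph of $H_c$ is closed and convex, and $H_c(0,0)$ contains the unit ball. So (R3) holds. But $H^{-1}(0,p)=\emptyset$ for each constant $p<0$, so (R2) fails.

The invalid step in [2] is in the proof of (vii) $\Rightarrow$ (v) of Theorem 4.3. There, regularity of the linearized constraint with respect to the control is inferred from its regularity with respect to the state and the control together. Theorems 4.1 and 4.2 of [2], which we use below, are not affected.

For $s\in[0,T)$, let $\mathcal K_s$ be defined as $\mathcal K$, but on the interval $[s,T]$ and with the initial condition $z(s)=0$.

**Theorem 4.2:** *Under (SA), the following assertions are equivalent, and each of them implies that $H$ is regular at $(\bar x,\bar u)$ for $0$:*

(i) *$G_t$ is regular at $\bar u(t)$ for $0$, uniformly on a set of full measure;*

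(ii) *$M_t$ is regular at $0$ for $0$, uniformly on a set of full measure;*

(iii) *$\Theta(t)=\emptyset$ for each $t\in[0,T]$;*

(iv) *$\sup_{0\le s<T}\operatorname{reg}(\mathcal K_s;0|0)<\infty$.*

**Proof:** The equivalence (i) $\Leftrightarrow$ (ii) is [2, Theorem 4.2].

Assume (iii). By the Mordukhovich criterion, the mapping $f(x,u)+\nabla_uf(x,u)(\cdot-u)+F$ is regular at $u$ for $0$ for each $(x,u)$ in the closure of the range of $(\bar x,\bar u)$. By [2, Theorem 4.1], this regularity is uniform, so (ii) holds.

Corollary 2.4, applied on each $[s,T]$, gives (ii) $\Rightarrow$ (iv).

Suppose that $\Theta(t_0)\ne\emptyset$. Given $\delta>0$, let $s:=\max\{0,t_0-\delta\}$. For $\varepsilon\in(0,\delta)$, take $\eta$, $E$, and $\xi$ from Lemma 3.1(ii), with $\varepsilon$ in place of $\delta$. Put $(\hat\xi,\hat\eta):=\chi_E(\xi,\eta)/\operatorname{meas}E$. Then $E\subset[s,T]$ and $\|\hat\eta\|_1=1$. The function $K^*\hat\eta$ is bounded by $k$ and vanishes after $t_0+\varepsilon$. Hence

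$$\int_s^T|\hat\xi+K^*\hat\eta|\,dt\le\varepsilon+k(\delta+\varepsilon).$$

Theorem 2.3 on $[s,T]$ yields $\operatorname{reg}(\mathcal K_s;0|0)\ge1/(k\delta)$. As $\delta$ was arbitrary, (iv) fails.

Finally, (iv) implies regularity of $H$ by Theorem 3.3, because $\mathcal K_0=\mathcal K$. ∎

The next statement identifies a pointwise condition which does follow from (R2).

**Theorem 4.3:** *Under (SA), the mapping $H_c$ is regular at $(\bar x,\bar u)$ for $0$ if and only if*

$$\Theta(0)=\emptyset\quad\text{and}\quad0\notin\operatorname{co}\Theta(t)\ \text{ for each }t\in(0,T]. \tag{15}$$

*This is the case whenever $H$ is regular at $(\bar x,\bar u)$ for $0$.*

**Proof:** Consider the DGE with an additional control $u'\in\mathbb R^n$, the dynamics $\dot x=u'$, the same inclusion, and $\bar u':=\dot{\bar x}$. Its phase sets are again $\Theta(t)$. After the substitution $v'=\dot z$, its mapping $\mathcal K$ is the linearization of $H_c$. By Theorem 3.3, $H_c$ is regular if and only if all multipliers of this DGE are trivial.

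As the inclusion does not involve $u'$, (12) forces $\psi=0$ a.e. It also shows that $\zeta(t)$ is a non-negative linear combination of elements of $\Theta(t)$. Equation (11) becomes

$$\int_t^T\zeta(s)\,ds+\int_{\{s\ge t\}}\gamma\,d\mu(s,\gamma)=0\quad\text{for a.e. }t. \tag{16}$$

If $\gamma\in\Theta(0)$, then $\zeta=0$ and $\mu=\delta_{(0,\gamma)}$ give a non-trivial multiplier. If $0\in\operatorname{co}\Theta(t)$, the same is true for a suitable convex combination of Dirac measures on $\{t\}\times\Theta(t)$.

Conversely, assume (15). For each $t_0$, separation gives a vector $z_{t_0}$ with $\langle z_{t_0},\gamma\rangle>0$ for all $\gamma\in\Theta(t_0)$. We take $z_0:=0$. Since $\Xi$ is compact, the inequality persists on $\Theta(t)$ for $t$ in a neighbourhood of $t_0$, which we choose not to contain $0$ when $t_0\neq0$. A partition of unity gives a smooth function $z$ with $z(0)=0$ and $\langle z(t),\gamma\rangle>0$ on $\Xi$. Multiplying (16) by $\dot z(t)$ and integrating, we get

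$$\int_0^T\langle z,\zeta\rangle\,dt+\int_\Xi\langle z(s),\gamma\rangle\,d\mu(s,\gamma)=0.$$

The first term is non-negative, so $\mu=0$. Thus every multiplier is trivial.

For the last assertion, write the regularity inequality for $H$ at $(x,u)$ and $(r,p)$ with $r:=\dot x-g(x,u)$. It implies the regularity inequality for $H_c$ at $(x,u)$ and $p$. ∎

**Corollary 4.4:** *Under (SA), suppose that $0\in\operatorname{co}\Theta(t)$ whenever $\Theta(t)\ne\emptyset$. Then (R1), (R2), and (R3) are equivalent. This assumption holds in each of the following cases:*

(a) *$f$ does not depend on $x$;*

(b) *$\operatorname{gph}F$ is a $C^1$ submanifold of $\mathbb R^m\times\mathbb R^d$, for example $F\equiv\{0\}$;*

(c) *$d=m$, $F$ is maximal monotone, and $\langle\nabla_uf(\bar x(t),u)h,h\rangle\ge0$ for all $h\in\mathbb R^m$ and $(t,u)\in\Omega$.*

**Proof:** Under the assumption, (15) means that all phase sets are empty, so Theorems 4.2 and 4.3 apply. In case (a), $\Theta(t)\subset\{0\}$. In case (b), the normal cones are subspaces, so $\Theta(t)=-\Theta(t)$.

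In case (c), let $\Theta(t)\ne\emptyset$. Then, for some $u$ with $(t,u)\in\Omega$, the maximal monotone mapping

$$\mathcal G:=f(\bar x(t),u)+\nabla_uf(\bar x(t),u)(\cdot-u)+F$$

is not regular at $u$ for $0$. The resolvent $\pi:=(I+\mathcal G^{-1})^{-1}$ is firmly non-expansive on $\mathbb R^m$, and $\pi(u)=0$. The map $w\mapsto(w-\pi(w),\pi(w))$ is a bi-Lipschitz parametrization of $\operatorname{gph}\mathcal G$.

Every limit $L$ of Jacobians $L_j=\nabla\pi(w_j)$ with $w_j\to u$ satisfies $\langle Lh,h\rangle\ge|Lh|^2$ for all $h$. If all these limits were non-singular, their convex combinations would be positive definite. By Clarke's inverse function theorem [14], $\pi$ would then have a Lipschitz local inverse at $u$. Since $\mathcal G^{-1}=\pi^{-1}-I$, the mapping $\mathcal G$ would be regular. Hence $L^\top\eta=0$ for one such limit $L$ and a unit vector $\eta$.

The tangent cone to $\operatorname{gph}\mathcal G$ at the point with parameter $w_j$ is the subspace $\{((I-L_j)h,L_jh)\mid h\in\mathbb R^m\}$. The vectors $\pm(L_j^\top\eta,\ L_j^\top\eta-\eta)$ are orthogonal to it, so they are normals. In the limit we get $0\in D^*\mathcal G(u|0)(\pm\eta)=D^*G_t(u|0)(\pm\eta)$. Thus $\pm\nabla_xf(\bar x(t),u)^\top\eta\in\Theta(t)$. ∎

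The use of limits of tangent subspaces in case (c) follows Gfrerer and Outrata [15]. Smoothness in case (b) cannot be dropped, as the next example shows.

**Example 4.5:** Let $T:=2$, $\dot x=u_2$, and $\bar x(t)=\min\{t,1\}$. Consider the constraint $x-1+|u_1|=0$, with $F(u):=\{|u_1|\}$ and $\bar u_1:=1-\bar x$. Then $\Theta(t)=\emptyset$ for $t<1$ and $\Theta(t)=\{1\}$ for $t\ge1$, so (R1) fails. Relation (12) gives $\psi=0$ and $\zeta\ge0$, and then (11) gives $\mu=0$. By Theorem 3.3, (R2) holds.

For the smooth constraint $x-1+u_1^2=0$ with the same state, $\Theta(t)=\{-1,1\}$ for $t\ge1$. Here all three properties fail.

We finish with the question on convex graphs raised at the end of [2].

**Theorem 4.6:** *In addition to (SA), suppose that $\operatorname{gph}F$ is convex. Then the following assertions are equivalent:*

(i) *$H$ is regular at $(\bar x,\bar u)$ for $0$;*

(ii) *there is $\delta>0$ such that $\mathbb B_\delta(0)\subset\mathcal K(\mathbb B_1(0))$;*

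(iii) *there is $v\in\mathcal L^\infty_m$ with $0\in\mathcal K(v)$ such that the mapping*

$$\mathbb R^m\ni h\longmapsto\widetilde M_t(h):=C(t)z_v(t)+M_t(v(t)+h)$$

*is regular at $0$ for $0$, uniformly on a set of full measure.*

**Proof:** The graph of $\mathcal K$ is closed and convex, so (i) $\Leftrightarrow$ (ii) by Theorem 3.3 and the Robinson–Ursescu theorem.

If (iii) holds, Corollary 2.4 applied to $\widetilde M_t$ shows that $\mathcal K$ is regular at $v$ for $0$. So $0$ is an interior point of the range of $\mathcal K$, and the Robinson–Ursescu theorem gives (ii).

Assume (ii). Let $w_1,\dots,w_{2d}$ be the vectors $\pm\delta e_1,\dots,\pm\delta e_d$, where $(e_i)$ is the standard basis of $\mathbb R^d$. Divide $[0,T]$ into $2dj$ equal intervals, and let $p_j$ take the values $w_1,\dots,w_{2d}$ on them cyclically. With $E_{ij}:=\{t\mid p_j(t)=w_i\}$, we have $\chi_{E_{ij}}\to1/(2d)$ and $p_j\to0$ weakly$^*$ as $j\to\infty$.

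Choose $v_j\in\mathbb B_1(0)$ with $p_j\in\mathcal K(v_j)$. Along a subsequence, $v_j\to v\in\mathbb B_1(0)$ weakly$^*$ and $z_{v_j}\to z_v$ uniformly. The square integrable selections of $t\mapsto\operatorname{gph}M_t$ form a closed convex set, which is therefore weakly closed. Hence $0\in\mathcal K(v)$.

The set $Y(t):=M_t(\mathbb B_1(0))$ is closed and convex, contains $0$, and depends measurably on $t$. The bounded function

$$\varphi_i(t):=d\big(w_i-C(t)z_v(t),\,Y(t)\big)$$

is at most $\|C(z_{v_j}-z_v)\|_\infty$ a.e. on $E_{ij}$. Therefore

$$\frac1{2d}\int_0^T\varphi_i\,dt=\lim_{j\to\infty}\int_{E_{ij}}\varphi_i\,dt=0.$$

So, for a.e. $t$, the convex set $C(t)z_v(t)+Y(t)$ contains all the points $w_i$. With $\delta':=\delta/\sqrt d$ we get

$$0\in\widetilde M_t(0)\quad\text{and}\quad\mathbb B_{\delta'}(0)\subset\widetilde M_t(\mathbb B_2(0)).$$

We conclude by Robinson's convexity estimate. Fix such a $t$, and let $|h|\le1$, $|y|\le\delta'/2$, and $y'\in\widetilde M_t(h)$ with $y'\ne y$. The point

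$$y'':=y+\frac{\delta'}2\,\frac{y-y'}{|y-y'|}$$

belongs to $\widetilde M_t(h'')$ for some $h''$ with $|h''|\le2$. We have $y=(1-\lambda)y'+\lambda y''$ with $\lambda:=|y-y'|/(|y-y'|+\delta'/2)$. By convexity of the graph, $y\in\widetilde M_t(h+\lambda(h''-h))$, so

$$d\big(h,\widetilde M_t^{-1}(y)\big)\le3\lambda\le\frac6{\delta'}|y-y'|.$$

The constant and the radii do not depend on $t$, which proves (iii). ∎

The condition in [2, Theorem 4.3] corresponds to the choice $v=0$ in (iii), and Example 4.1(a) shows that this choice is not always possible. Terminal constraints and non-smooth dependence on the state are not covered by our results and remain a topic for further work.

## References

[1] Cibulka R, Dontchev AL, Krastanov MI, Veliov VM. Metrically regular differential generalized equations. SIAM J Control Optim. 2018;56:316–342.

[2] Cibulka R, Preininger J, Roubal T. On uniform regularity and strong regularity. Optimization. 2019;68:549–577.

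[3] Mordukhovich BS. Variational analysis and generalized differentiation I. Berlin: Springer; 2006.

[4] Ioffe AD. Variational analysis of regular mappings. Theory and applications. Cham: Springer; 2017.

[5] Arutyunov AV, Zhukovskiy ES, Zhukovskiy SE. Covering mappings and well-posedness of nonlinear Volterra equations. Nonlinear Anal. 2012;75:1026–1044.

[6] Arutyunov AV, Pereira FL, Zhukovskiy SE. Application of covering mappings to constrained dynamic systems and differential inclusions. In: Proceedings of the European Control Conference. IEEE; 2014. p. 1456–1461.

[7] Dmitruk AV, Osmolovskii NP. Local minimum principle for an optimal control problem with a nonregular mixed constraint. 2022. arXiv:2202.01707.

[8] Becerril J, Cortez K. Nondegeneracy conditions for control problems with nonregular mixed constraints. 2026. arXiv:2608.13834.

[9] Clarke F, de Pinho MR. Optimal control problems with mixed constraints. SIAM J Control Optim. 2010;48:4500–4524.

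[10] Rockafellar RT, Wets RJ-B. Variational analysis. Berlin: Springer; 1998.

[11] Dontchev AL, Rockafellar RT. Implicit functions and solution mappings. 2nd ed. New York: Springer; 2014.

[12] Balder EJ. Lectures on Young measure theory and its applications in economics. Rend Istit Mat Univ Trieste. 2000;31(Suppl 1):1–69.

[13] Vinter R. Optimal control. Boston: Birkhäuser; 2000.

[14] Clarke FH. On the inverse function theorem. Pacific J Math. 1976;64:97–102.

[15] Gfrerer H, Outrata JV. On (local) analysis of multifunctions via subspaces contained in graphs of generalized derivatives. J Math Anal Appl. 2022;508:125895.
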